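# Differentially Private Summation with a Prescribed Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

Balle, Bell, Gascón and Nissim (2019) reduced differentially private summation of $n$ numbers in $[0,1]$ to one secure summation modulo $q=\lceil 2n^{3/2}\rceil$. Their reduction chooses the modulus. We ask how small it can be made, and how many secure summations are needed when it is prescribed. The answer is governed by
$$D(n,q)=\max\Big\{1,\ \frac{\log n}{\log(1+q^2/n)}\Big\}.$$

For every $q\ge3$ and fixed $\epsilon$, we show that $O(D)$ parallel sums modulo $q$ give $\epsilon$-differential privacy with mean squared error $2/\epsilon^2+o(1)$. When $q<\sqrt n$ the parties use their indices. Conversely, consider any one-round protocol, private or not, whose analyzer sees only sums modulo $q$ and has mean squared error at most $\sqrt n$. It needs $\Omega(D)$ sums if $q\ge\log^2n$, and $\Omega(D/\log q)$ sums otherwise. Hence there is a threshold at $q=\sqrt n$: constantly many sums suffice exactly when $q\ge n^{1/2+\Omega(1)}$, and polylogarithmically many exactly when $q\ge\sqrt n/\mathrm{polylog}(n)$. For constant error and $q\le n^{1/2-\Omega(1)}$, neither interaction nor batching, taken separately, saves more than logarithmic factors.

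## A remark on earlier work

The reduction of Balle et al. [2, Lemma 4.1] also underlies the later shuffle protocols with constantly many messages [3, 7]. The natural way to lower its modulus is to add the inputs digit by digit without overflow. This needs $q>n$, or else about $n/q$ separate groups of parties. Our results put the threshold at $\sqrt n$ instead:

| Modulus | Number of sums |
|---|---|
| $q\ge n^{1/2+\Omega(1)}$ | $\Theta(1)$ |
| $\sqrt n\le q\le n$ | $\Theta\big(\log n/\log(2q^2/n)\big)$ |
| $\log^2n\le q\le\sqrt n$ | $\Theta(n\log n/q^2)$ |
| $3\le q<\log^2n$ | $n\log n/q^2$, up to a factor $O(\log q)$ |

Chen et al. [5] study the model we use. Their lower bound depends only on the order of the group, and here it says that $d$ sums must satisfy $d\log q=\Omega(\log n)$. Azimi-Abarghouyi [1] shows that one residue identifies a sum of $n$ random digits only if the modulus is $\Omega(\sqrt n)$, for an interface with a fixed encoding. Work on modular linear sketches [10, 11] treats closely related questions for discrete inputs. We know of no earlier determination of the trade-off between $q$ and $d$ for arbitrary encodings.

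Several of our tools are classical. The rounding rule applies the band-limiting principle of Widrow's quantization theory [14] to the Fejér–Korovkin kernel. An approximate guarantee of a similar kind, for Gaussian noise followed by rounding, appears in [15]. Lemma 3.1 gives an additive randomized encoding in the sense of [9], and decodes it from noisy multiples, as in phase estimation. The lower bound uses a version of Bernoulli part extraction [12], together with dissociated sets and Bohr sets from additive combinatorics [4, 13].

## 1 Preliminaries

Logarithms are natural, $e(t)=e^{2\pi it}$, and $\|t\|$ is the distance from $t$ to the nearest integer. The letters $c,C$ denote positive absolute constants, which we do not optimize.

**The modular aggregation model.** A *$(q,d)$-protocol*, with $d\ge1$, consists of local randomizers $\mathcal R_1,\dots,\mathcal R_n$ with values in $G=\mathbb Z_q^d$, and an analyzer $\mathcal A$. The analyzer sees only $S=\sum_i\mathcal R_i(x_i)$. The protocol is $\epsilon$-differentially private if $S$ is. Our lower bounds allow public randomness, and our protocol uses none.

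Each coordinate of $S$ can be computed by any summation protocol for $\mathbb Z_q$ with statistical security $2^{-\sigma}$. By [2, Lemma 1.2], the result is then $(\epsilon,(1+e^\epsilon)d2^{-\sigma})$-differentially private. Our lower bounds concern this black-box use of summation. They do not apply to analyzers that inspect individual shuffled messages.

**Real summation.** Each $x_i$ lies in $[0,1]$. The mean squared error (MSE) is $\sup_{\vec x}\mathbb E(\mathcal A(S)-\sum_ix_i)^2$.

**Rounding and distributed noise.** We take two ingredients from [2]. The first is $\mathrm{fp}(x,p)=\lfloor xp\rfloor+\mathrm{Ber}(xp-\lfloor xp\rfloor)$, which has mean $xp$ and variance at most $1/4$.

The second goes back to [8]. A sum of $n$ independent differences $\mathrm{Polya}(1/n,\alpha)-\mathrm{Polya}(1/n,\alpha)$ has the discrete Laplace law, with mass proportional to $\alpha^{|z|}$ at $z\in\mathbb Z$. For $\alpha=e^{-\epsilon/p}$ this noise has variance at most $2p^2/\epsilon^2$, and it makes an integer query of sensitivity $p$ $\epsilon$-differentially private.

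**Distances.** We write $\mathrm{SD}$ for statistical distance and use the standard inequalities
$$\mathrm{SD}(P,P')^2\le\|\sqrt P-\sqrt{P'}\|_2^2\le\mathrm{KL}(P\|P'),\qquad 1-\mathrm{SD}(P,P')\ge\tfrac12\langle\sqrt P,\sqrt{P'}\rangle^2.\tag{1}$$

## 2 Rounding on the Circle

With ordinary randomized rounding, the law of a sum of rounded values depends on the individual values. We need a rule for which it depends only on their sum.

**Lemma 2.1.** *For each $q\ge3$ there are a randomized map $\mathrm{rnd}:\mathbb R/\mathbb Z\to\mathbb Z_q$ and a real number $\rho$ with the following property. Round $t_1,\dots,t_m$ independently, and put $t=\sum_it_i$ and $W=\frac1q\sum_i\mathrm{rnd}(t_i)\in\mathbb R/\mathbb Z$. Then the law of $W$ depends only on $m$ and $t$, and*
$$\mathbb E\,e(W-t)=\rho^m\ge\max\{1-20m/q^2,\ 4^{-20m/q^2}\}.$$

*Proof.* Let $b=\lfloor(q-1)/2\rfloor$ and $\rho=\cos\frac{\pi}{b+2}$, and let $c_l=\sqrt{\frac2{b+2}}\sin\frac{\pi(l+1)}{b+2}$. Define
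$$\Phi(t)=\Big|\sum_{l=0}^bc_le(lt)\Big|^2=\sum_j\kappa_je(jt).$$
Then $\kappa_j=\kappa_{-j}$, $\kappa_0=1$, and $\kappa_j=0$ for $|j|>b$. Since $c_{l-1}+c_{l+1}=2\rho c_l$ and $c_{-1}=c_{b+1}=0$, we also have $\kappa_1=\rho$.

Let $\mathrm{rnd}(t)=a$ with probability $\Phi(a/q-t)/q$. Because $b<q/2$, for every integer $j$ with $|j|\le q/2$,
$$\sum_{a\in\mathbb Z_q}\frac{\Phi(a/q-t)}q\,e(ja/q)=\sum_{l\equiv-j\ (\mathrm{mod}\ q)}\kappa_le(-lt)=\kappa_je(jt).$$
The case $j=0$ shows that the probabilities sum to one. By independence, $\mathbb E\,e(jW)=\kappa_j^me(jt)$ for these $j$, and these values determine the law of $W$.

Finally, $1-\rho\le2\pi^2/q^2\le20/q^2$, and $\rho\ge4^{-(1-\rho)}$ because $\rho\in[1/2,1]$. ∎

## 3 Secure Summation with a Small Modulus

The next lemma lets up to $2q^2$ parties add modulo any prime, using only sums modulo $q$ and revealing nothing but the result.

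**Lemma 3.1.** *Let $Q$ be prime, $q\ge3$ and $1\le m\le2q^2$. For some*
$$k\le C\max\Big\{1,\frac{\log Q}{\log(2+q^2/m)}\Big\}$$
*there are a randomized map $\mathrm{Enc}:\mathbb Z_Q\to\mathbb Z_q^k$ and a decoder $\mathrm{Dec}$ such that, for all $y_1,\dots,y_m$:*

1. *the law of $\sum_i\mathrm{Enc}(y_i)$ depends only on $y=\sum_iy_i$;*
2. *$\mathrm{Dec}(\sum_i\mathrm{Enc}(y_i))=y$ except with probability at most $Q^{-2}$.*

*Proof.* For multipliers $\omega_1,\dots,\omega_k\in\mathbb Z_Q$ to be fixed below, let $\mathrm{Enc}(y_i)=(\mathrm{rnd}(\omega_jy_i/Q))_{j\le k}$, with independent roundings. Lemma 2.1 gives the first property. The decoder receives independent values $W_j=\omega_jy/Q+\xi_j$ with $\mathbb E\,e(\xi_j)=\rho^m$. Put $s=\min\{q^2/m,Q\}$.

*Case $s\le2^{40}$.* Choose the multipliers at random, with $k>8\log Q$. By Hoeffding's inequality and a union bound, some choice satisfies $\frac1k\sum_j\cos(2\pi\omega_jz/Q)\le\frac12$ for all $z\ne0$. Fix it.

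The decoder maximizes the score $\frac1k\sum_j\cos 2\pi(W_j-\omega_jy'/Q)$ over $y'\in\mathbb Z_Q$. The score has mean $\rho^m\ge4^{-40}$ if $y'=y$, and mean at most $\rho^m/2$ otherwise. Some score deviates from its mean by $\rho^m/4$ or more with probability at most $2Q\exp(-k\rho^{2m}/32)$. This is at most $Q^{-2}$ for a suitable $k=O(\log Q)$.

*Case $s>2^{40}$.* Let $\eta=s^{-1/4}$ and $k=\lceil32\log Q/\log s\rceil$. For $z\neq0$ and uniform $\omega$,
$$\mathbb P(\|\omega z/Q\|\le2\eta)\le4\eta+1/Q\le5\eta.$$
We have $Q\,2^k(5\eta)^{k/2}\le Qs^{-k/16}<1$. So we can fix multipliers such that, for each $z\ne0$, fewer than $k/2$ indices satisfy $\|\omega_jz/Q\|\le2\eta$. At most one $y'$ then has $\|W_j-\omega_jy'/Q\|\le\eta$ for at least $3k/4$ indices, and the decoder returns it.

Since $1-\cos2\pi\xi\ge8\|\xi\|^2$ and $1-\rho^m\le20/s$, Markov's inequality gives $\mathbb P(\|\xi_j\|>\eta)\le\frac52s^{-1/2}$. Thus $y$ fails the test with probability at most $2^k(\frac52s^{-1/2})^{k/4}\le s^{-k/16}\le Q^{-2}$. ∎

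## 4 Private Summation

Fix a prime $Q\in(4n^2,8n^2)$ and let $\alpha=e^{-\epsilon/n}$. Split the parties by index into $B=\lceil n/q^2\rceil$ nonempty groups of size at most $q^2$.

If $B=1$ we use one instance of Lemma 3.1, and all parties run the same randomizer. If $B>1$ we must also hide the totals of the groups. We then use $B+1$ instances on disjoint sets of coordinates, and group $\beta$ takes part in instances $\beta$ and $\beta+1$. Each instance has a fixed number of participants, at most $2q^2$.

> **Algorithm 1: Local randomizer for a party in group $\beta$.** Input: $x\in[0,1]$.
> 1. Let $y\leftarrow\mathrm{fp}(x,n)+\mathrm{Polya}(1/n,\alpha)-\mathrm{Polya}(1/n,\alpha)\bmod Q$.
> 2. If $B=1$, return $\mathrm{Enc}(y)$.
> 3. Otherwise draw $u$ uniformly from $\mathbb Z_Q$. Return $\mathrm{Enc}(y-u)$ in instance $\beta$, $\mathrm{Enc}(u)$ in instance $\beta+1$, and zero elsewhere.

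> **Algorithm 2: Analyzer.** Input: $S\in\mathbb Z_q^d$.
> 1. Decode each instance and add the results modulo $Q$.
> 2. Let $z$ be the representative of this sum in $[-n^2,Q-n^2)$.
> 3. Return the point of $[0,n]$ closest to $z/n$.

**Theorem 4.1.** *For all $n\ge2$, $q\ge3$ and $\epsilon>0$, Algorithms 1 and 2 form an $\epsilon$-differentially private $(q,d)$-protocol for real summation with*
$$d\le C\,D(n,q),\qquad \mathrm{MSE}\le\frac2{\epsilon^2}+\frac2n+2n^2e^{-\epsilon n}.$$

*Proof.* If $B=1$, the bound on $d$ is that of Lemma 3.1. If $B>1$, then $d=O(B\log n)=O(n\log n/q^2)=O(D(n,q))$.

For privacy, condition on $y_1,\dots,y_n$. If $B>1$ and $\beta\le B$, the totals of the first $\beta$ instances add up to the sum of the $y_i$ in the first $\beta$ groups, minus the masks $u$ of group $\beta$. These $B$ partial sums are independent and uniform, and all $B+1$ totals add up to $\sum_iy_i$. So for every $B$, the joint law of the totals depends only on $\sum_iy_i$. By Lemma 3.1, so does the law of $S$. Hence $S$ is distributed as a post-processing of $\sum_i\mathrm{fp}(x_i,n)$ plus discrete Laplace noise, which is $\epsilon$-differentially private.

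For accuracy, some instance is decoded wrongly with probability at most $(n+1)Q^{-2}\le n^{-3}$. The noise exceeds $n^2$ in magnitude with probability at most $2e^{-\epsilon n}$. On these events the squared error is at most $n^2$. Outside them, $z$ equals the noisy integer sum, which contributes at most $2/\epsilon^2+1/(4n)$ to the MSE. ∎

The next theorem shows that this number of sums is necessary, even with no privacy and a much larger error. We prove it in Section 5.

**Theorem 4.2.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $q\ge2$. Every $(q,d)$-protocol for real summation with $\mathrm{MSE}\le\sqrt n$ satisfies*
$$d\ge c\,D(n,q)\quad\text{if }q\ge\log^2n,\qquad\qquad d\ge c\,\frac{D(n,q)}{\log q}\quad\text{if }q<\log^2n.$$

## 5 A Lower Bound by Invariance

Changing one input shifts $S$ by some $g\in G$, and an accurate estimate must move with the input. But $q$ such shifts return $S$ to where it began. Accuracy therefore forces the law of the other parties' sum to have almost no $g$-invariant component. We show that if $d$ is small, it has a substantial one.

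Throughout, $n$ is large and the inputs $X_i$ are independent and uniform on $[0,1]$. By averaging, we fix all the randomness of the protocol. This leaves functions $f_i:[0,1]\to G$ and $\mathcal A:G\to\mathbb R$ such that $Z=\mathcal A(S)-\sum_iX_i$ has $\mathbb EZ^2\le\sqrt n$.

Write $S_U=\sum_{l\in U}f_l(X_l)$. Let $I_m$ be the average, over a uniform party $i$ and a uniform $m$-set $U\not\ni i$, of
$$I(X_i;f_i(X_i)+S_U)=H(S_{U\cup\{i\}})-H(S_U).$$
These averages telescope, so
$$\sum_{m=0}^{n-1}I_m=H(S)\le d\log q.\tag{2}$$

For a $G$-valued variable $N$ with law $P$, and for $g\in G$, define
$$\mathrm{inv}(N,g)=\sum_{s\in G}\min_{a\in\mathbb Z}P(s+ag).$$
This is the largest mass of a measure below $P$ that is invariant under translation by $g$. It depends on $N$ only through $P$.

**Lemma 5.1.** *Let $K,m\ge1$ be integers with $Km\le n/2$. There are $f:[0,1]\to G$ and independent $G$-valued variables $N_1,\dots,N_K$ with the following property. Let $X,X'$ be fresh independent uniform inputs, $V=f(X)-f(X')$ and $N=\sum_jN_j$. Then*
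$$\frac1K\sum_jI(X;f(X)+N_j)\le3I_m,\tag{3}$$
$$\mathbb E_V\,\mathrm{inv}(N,V)\le8n^{-1/6}.\tag{4}$$

*Proof.* For $i\notin U$ let $\Delta(i,U)=\mathbb E[Z\mid X_{U\cup\{i\}}]-\mathbb E[Z\mid X_U]$. Let $a_k$ be the average of $\mathbb E\Delta(i,U)^2$ over such pairs with $|U|=k$. Martingale increments are orthogonal, so $\sum_{k<n}a_k\le\sqrt n$.

If $U\subseteq U'$ and $i\notin U'$, independence gives $\Delta(i,U)=\mathbb E[\Delta(i,U')\mid X_{U\cup\{i\}}]$. Hence $a_k$ is nondecreasing, and $a_{Km}\le2/\sqrt n$.

Choose at random a party $i$ and disjoint $m$-sets $U_1,\dots,U_K$ avoiding $i$, and let $U$ be their union. Put $f=f_i$ and $N_j=S_{U_j}$. By Markov's inequality, some choice satisfies both (3) and $\mathbb E\Delta(i,U)^2\le6/\sqrt n$. Fix it.

Averaging over the other inputs gives a function $F:G\to\mathbb R$ with
$$\mathbb E[Z\mid X_{U\cup\{i\}}]=F(N+f(X_i))-X_i-\sum_{l\in U}X_l.$$
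Resampling $X_i$, we get
$$\mathbb E\big(F(N+f(X))-F(N+f(X'))-(X-X')\big)^2=2\,\mathbb E\Delta(i,U)^2\le12/\sqrt n.$$

Now fix $X,X'$. The function $s\mapsto F(s+f(X))-F(s+f(X'))$ integrates to zero against any $V$-invariant measure. Restricting the law of $N$ to its largest such component and applying Jensen's inequality gives
$$\mathbb E\big[\mathrm{inv}(N,V)(X-X')^2\big]\le12/\sqrt n.$$
Let $\mu=\mathbb E\,\mathrm{inv}(N,V)$. Since $\mathrm{inv}\le1$ and $\mathbb P(|X-X'|\le\mu/4)\le\mu/2$, the left side is at least $\mu^3/32$. This proves (4). ∎

Let $P_j$ be the law of $N_j$, and define
$$h_j(g)=\big\|\sqrt{P_j(\cdot+g)}-\sqrt{P_j}\big\|_2,\qquad h(g)^2=\frac1K\sum_jh_j(g)^2.$$
The mean squared distance between two independent copies of a random vector is at most twice its mean squared distance from any fixed point. Apply this to $\sqrt{P_j(\cdot-f(X))}$, with the square root of the law of $f(X)+N_j$ as the fixed point. Then (1) and (3) give
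$$\mathbb E\,h(V)^2\le6I_m.\tag{5}$$

We now turn to lower bounds on $\mathrm{inv}$. By definition, $\mathrm{inv}(N,g)$ is concave in the law of $N$. It does not decrease when an independent variable is added to $N$, since convolution preserves invariance. Also, because $qg=0$, every integer-valued variable $W$ satisfies
$$\mathrm{inv}(Wg,g)\ge q\min_a\mathbb P(W\equiv a\bmod q).\tag{6}$$

Call a law *$L$-smooth along $g$* if it is the law of $M+Ag$, where $A$ is uniform on $\{0,\dots,L-1\}$ and independent of $M$.

**Lemma 5.2.** *The law $P$ of any $G$-valued variable $N$ is a mixture in which a component of weight at least $1-(L-1)\,\mathrm{SD}(N,N+g)$ is $L$-smooth along $g$.*

*Proof.* Let $\nu(s)=\min_{0\le a<L}P(s+ag)$. Then $\frac1L\sum_{a<L}\nu(s-ag)\le P(s)$, which gives a smooth component with the same mass as $\nu$. To bound that mass, sum over $s$ the inequality
$$P(s)-\nu(s)\le\sum_{a=0}^{L-2}\big(P(s+ag)-P(s+(a+1)g)\big)_+.\qquad∎$$

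**Lemma 5.3.** *Let $N_1,\dots,N_K$ be independent, with $\frac1K\sum_j\mathrm{SD}(N_j,N_j+g)\le\tau$. If $0<\tau\le1/8$ and $K\ge32q\tau$, then*
$$\mathrm{inv}\Big(\sum_jN_j,\,g\Big)\ge\frac1{400}\exp\big(-2048\,q^2\tau^2/K\big).$$

*Proof.* Let $t=\lceil1/(16\tau)\rceil$, $L=2t$ and $k=\lceil K/2\rceil$. Then $(L-1)\tau\le1/4$. Draw each $N_j$ from the mixture of Lemma 5.2. On average at most $K/4$ of them miss the smooth component, so with probability at least $1/2$ at least $k$ of them use it.

A uniform element of $\{0,\dots,2t-1\}$ is $t$ times a fair bit, plus an independent uniform element of $\{0,\dots,t-1\}$. Discarding independent summands, we obtain
$$\mathrm{inv}\Big(\sum_jN_j,g\Big)\ge\tfrac12\,\mathrm{inv}(Wg,g),\qquad W=t\cdot\mathrm{Bin}(k,\tfrac12)+\mathrm{Unif}\{0,\dots,t-1\}.$$

For $0\le j\le k$,
$$\mathbb P(\mathrm{Bin}(k,\tfrac12)=j)\ge(2k)^{-1/2}e^{-4(j-k/2)^2/k}.$$
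This follows from $\binom kj\ge(2k)^{-1/2}e^{kH(j/k)}$ [6, Lemma 17.5.1] and $\log2-H(x)\le4(x-\frac12)^2$, where $H$ is the binary entropy.

Put $J=\lceil\max\{\sqrt k,q/t\}\rceil$. Since $q/t\le16q\tau\le k$, we have $J\le k$. Take $J$ consecutive values of $j$ within $J/2$ of $k/2$. They correspond to $Jt\ge q$ consecutive values of $W$, of which at least $Jt/(2q)$ lie in each residue class modulo $q$. By (6),
$$\mathrm{inv}(Wg,g)\ge\frac{J}{2\sqrt{2k}}\,e^{-J^2/k}\ge\frac1{2\sqrt2}\exp\Big(-4-\frac{4q^2}{t^2k}\Big).$$
Substituting $1/t\le16\tau$ and $k\ge K/2$ finishes the proof. ∎

### 5.1 Small Moduli

**Lemma 5.4.** *If $2\le q\le\frac1{20}\log n$, then $d\log q\ge c\,n\log n/q^2$.*

*Proof.* Apply Lemma 5.1 with $K=q$ and any $1\le m\le n/(2q)$. Let $\beta_j(g)=\sum_s\sqrt{P_j(s)P_j(s+g)}$. By Lemma 5.2 and (1), $N_j$ has a 2-smooth component of weight at least $\beta_j(g)^2/2$. Under $\mathrm{Bin}(q,\frac12)$, every residue modulo $q$ has probability at least $2^{-q}$. So (6) gives
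$$\mathrm{inv}(N,g)\ge4^{-q}\prod_j\beta_j(g)^2.$$

Let $Y=(f(X)+N_j)_{j\le q}$, with conditional law $p(y\mid x)$ and marginal law $p(y)$. Two applications of Jensen's inequality give
$$\mathbb E\prod_j\beta_j(V)=\sum_yp(y)\bigg(\mathbb E_X\sqrt{\frac{p(y\mid X)}{p(y)}}\bigg)^2\ge\bigg(\mathbb E_{X,Y}\sqrt{\frac{p(Y)}{p(Y\mid X)}}\bigg)^2\ge e^{-I(X;Y)}.$$

The coordinates of $Y$ are independent given $X$, so $I(X;Y)\le3qI_m$ by (3). Now (4) yields $4^{-q}e^{-6qI_m}\le8n^{-1/6}$. Since $4^q\le n^{0.07}$, we get $I_m\ge\log n/(100q)$. Sum over $m\le n/(2q)$ and use (2). ∎

### 5.2 Moduli up to $\sqrt n$

In this range we bound $I_m$ at many scales $m$. For $q\ge\log^2n$, adding over the scales recovers the factor $\log q$ in (2).

**Lemma 5.5.** *If $2\log n\le q\le\sqrt n$, then*
$$d\log q\ge10^{-6}\cdot\frac{n\log n}{q^2}\cdot\log\frac{q^2}{2\log^2n}.$$

*Proof.* Let $\gamma=10^{-6}$ and $\Lambda=n\log n/q^2\ge\log n$. We claim that $I_m>\gamma\Lambda/m$ for every integer $m\in[\Lambda,n/\log n]$.

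Suppose this fails for some $m$. Apply Lemma 5.1 with $K=\lfloor n/(2m)\rfloor\ge n/(4m)$, and put $\tau=\sqrt{12\gamma\Lambda/m}\le1/8$. By (5), $h(V)\le\tau$ with probability at least $1/2$. For such values $g$ of $V$, (1) gives $\frac1K\sum_j\mathrm{SD}(N_j,N_j+g)\le\tau$.

Since $\log n\le n/m\le4K$,
$$q^2\tau^2\le48\gamma K\log n\le192\gamma K^2\le(K/32)^2.$$
So Lemma 5.3 applies and gives
$$\mathbb E\,\mathrm{inv}(N,V)\ge\tfrac1{800}\,n^{-2048\cdot48\gamma}\ge\tfrac1{800}\,n^{-1/10}.$$
This contradicts (4) and proves the claim.

The sum of $1/m$ over this range is at least $\log\frac{n/\log n}{2\Lambda}=\log\frac{q^2}{2\log^2n}$. The lemma follows from (2). ∎

### 5.3 Moduli above $\sqrt n$

For larger $q$, a typical shift $V$ is too easy to detect for Lemma 5.3 to give the right bound. We show that most shifts behave like points in a real space of dimension $O(d)$. A covering argument then finds enough pairs of inputs whose shift is much smaller than typical.

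**Lemma 5.6.** *If $\sqrt n\le q\le n^{0.51}$, then $d\ge c\log n/\log(1+q^2/n)$.*

*Proof.* We may assume $d\le\log n$. The sum of $1/m$ over $m\in[n^{1/2},n^{3/4}]$ exceeds $\frac15\log n$. So by (2), some such $m$ has $I_m\le5d/m$. Apply Lemma 5.1 with this $m$ and $K=2\lfloor n/(4m)\rfloor\ge n/(4m)$. By (5), $\mathbb Eh(V)^2\le\zeta$, where $\zeta=30d/m$.

*Low frequencies.* For $u,g\in G$, let $\theta_u(g)\in(-\frac12,\frac12]$ represent $\langle u,g\rangle/q$. Expand $\sqrt{P_j}$ in the orthonormal basis of characters of $G$, and let $w_j(u)$ be the squared modulus of the coefficient at $u$. Each $w_j$ is a probability vector, and so is $w=\frac1K\sum_jw_j$. By Parseval's identity,
$$h(g)^2=\sum_uw(u)\,|1-e(\theta_u(g))|^2.$$
We will use that $4|\theta|\le|1-e(\theta)|\le2\pi|\theta|$ for $|\theta|\le\frac12$. Define
$$\Gamma=\{u:\mathbb E|1-e(\theta_u(V))|^2\le n^{-1/4}\},\qquad\mathcal B=\{g:|\theta_u(g)|\le n^{-1/9}\text{ for all }u\in\Gamma\}.$$
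By Markov's inequality, $w(G\setminus\Gamma)\le\zeta n^{1/4}\le n^{-1/5}$.

Let $\Gamma_0$ be a maximal subset of $\Gamma$ with distinct subset sums. Then $|\Gamma_0|\le\log_2|G|\le\log^2n$. By maximality, each $u\in\Gamma$ is a combination of elements of $\Gamma_0$ with coefficients in $\{0,\pm1\}$. Therefore
$$\mathbb E\max_{u\in\Gamma}|\theta_u(V)|\le\sum_{u\in\Gamma_0}\mathbb E|\theta_u(V)|\le n^{-1/8}\log^2n,$$
and $V\in\mathcal B$ with probability $1-o(1)$.

*Dimension.* We claim that the vectors $\theta(g)=(\theta_u(g))_{u\in\Gamma}$, for $g\in\mathcal B$, span a real space of dimension less than $10d$.

Take any $g_1,\dots,g_{10d}\in\mathcal B$. There are more than $n^d>|G|$ coefficient vectors in $\{0,\dots,\lfloor n^{1/10}\rfloor\}^{10d}$. So there is a nontrivial integer relation $\sum_la_lg_l=0$ with $|a_l|\le n^{1/10}$. The vector $\sum_la_l\theta(g_l)$ has integer entries of magnitude at most $10d\,n^{1/10-1/9}<1$. It is therefore zero, which proves the claim.

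*Close pairs.* With probability at least $1/2$, both $V\in\mathcal B$ and $h(V)\le2\sqrt\zeta$. Fix $x_0$ such that $v(x)=f(x)-f(x_0)$ has these two properties for all $x$ in a set $T$ of measure at least $1/2$.

Consider the seminorm $\|z\|_w^2=\sum_{u\in\Gamma}w(u)z_u^2$. For $x\in T$ we have $\|\theta(v(x))\|_w\le\sqrt\zeta$. Put $\lambda=\sqrt n/q\in[n^{-0.01},1]$. By the dimension bound and the volume bound for covering numbers, these vectors can be divided into at most $(3/\lambda)^{10d}$ classes of diameter at most $2\lambda\sqrt\zeta$.

By Cauchy–Schwarz, $X$ and $X'$ lie in $T$ and fall in the same class with probability at least $\frac14(\lambda/3)^{10d}$. On this event, the value $g=v(X)-v(X')$ of $V$ satisfies
$$h(g)\le4\sqrt\zeta,\qquad\sum_{u\in\Gamma}w(u)|1-e(\theta_u(g))|^2\le16\pi^2\lambda^2\zeta.\tag{7}$$

*High frequencies.* Fix such a $g$, and write $\partial\varphi=\varphi(\cdot+g)-\varphi$. Let $\varphi_j$ be the projection of $\sqrt{P_j}$ onto the frequencies in $\Gamma$. It is real because $\Gamma=-\Gamma$, and $\|\varphi_j\|_2\le1$. By Cauchy–Schwarz,
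$$\|P_j-\varphi_j^2\|_1\le2\sqrt{w_j(G\setminus\Gamma)},\qquad\|\partial(\varphi_j^2)\|_1\le2\|\partial\varphi_j\|_2.$$

Split the $K$ indices into pairs $\{j,j'\}$. We have
$$\partial(P_j*P_{j'})=\partial(\varphi_j^2)*P_{j'}+(P_j-\varphi_j^2)*\partial P_{j'},$$
and hence
$$\mathrm{SD}(N_j+N_{j'},\,N_j+N_{j'}+g)\le\|\partial\varphi_j\|_2+2\sqrt{w_j(G\setminus\Gamma)}\;h_{j'}(g).$$
Average this over all $j$. By Cauchy–Schwarz and (7), the average over the pairs is at most
$$4\pi\lambda\sqrt\zeta+8n^{-1/10}\sqrt\zeta\le14\lambda\sqrt\zeta=:\tau.$$

*Conclusion.* There are $K'=K/2\ge n/(8m)\ge n^{1/4}/8$ pairs. We have $\tau=o(1)$ and $q^2\tau^2=5880\,dn/m\le CdK'$. Since $d\le\log n$, also $K'\ge32q\tau$. Lemma 5.3, applied to the sums $N_j+N_{j'}$, gives $\mathrm{inv}(N,g)\ge e^{-Cd}$. By (4),
$$\tfrac14(\lambda/3)^{10d}e^{-Cd}\le8n^{-1/6}.$$
Thus $d\,(5\log(q^2/n)+C)\ge\frac17\log n$, which proves the lemma. ∎

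*Proof of Theorem 4.2.* If $q>n^{0.51}$, then $D(n,q)\le50$ and there is nothing to prove. Lemma 5.6 covers $\sqrt n\le q\le n^{0.51}$.

For $q\le\sqrt n$ we have $D(n,q)=\Theta(n\log n/q^2)$. If $q\ge\log^2n$, the last factor in Lemma 5.5 is at least $\log(q/2)$, so $d\ge cD$. If $2\log n\le q<\log^2n$, that factor is at least $\log2$, so $d\ge cD/\log q$. Lemma 5.4 gives the same bound for $q\le\frac1{20}\log n$.

In the remaining range, $q$ has a multiple $q'\in[2\log n,4\log n]$, and $q'\le80q$. Since $\mathbb Z_q$ embeds in $\mathbb Z_{q'}$, a $(q,d)$-protocol is also a $(q',d)$-protocol, and Lemma 5.5 applies to it. ∎

**Remark 5.1.** For $3\le q<\log^2n$ our bounds differ by a factor $O(\log q)=O(\log\log n)$, which we have not been able to remove. They match for constant $q$. Theorem 4.1 does not cover $q=2$. There the lower bound is $\Omega(n\log n)$, so an XOR aggregator saves at most a constant factor over the non-private protocol that gives each party $O(\log n)$ coordinates of its own.

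### 5.4 Interaction and Batching

Finally we consider two relaxations of the model. For constant error and $q\le n^{1/2-\Omega(1)}$, each still costs $\Omega(n/q^2)$ aggregated bits per sum computed, even for binary inputs.

In an *interactive* protocol the $d$ sums are computed one after another. Between them, the analyzer may send arbitrary messages to the parties.

**Theorem 5.1.** *An interactive $(q,d)$-protocol for summing $n$ bits with $\mathrm{MSE}\le r^2$ satisfies*
$$d\log q\ge\frac n{(q+4r)^2}-\log2.$$

*Proof.* Take uniform input bits with sum $T$, and fix the randomness by averaging. Let $\omega=1/(2q+8r)$. Then
$$|\mathbb E\,e(\omega(\mathcal A(S)-T))|\ge1-2\pi^2\omega^2r^2\ge\tfrac12.$$

For $s\in G$, let $f_i^s(x_i)\in G$ list what party $i$ submits when the analyzer's messages are computed from $s$. By induction on the rounds, $S=s$ if and only if $\sum_if_i^s(x_i)=s$. Hence
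$$\mathbb E[\mathbf 1_{S=s}\,e(-\omega T)]=q^{-d}\sum_{u\in G}e(-\langle u,s\rangle/q)\prod_i\mathbb E\,e\big(\langle u,f_i^s(X_i)\rangle/q-\omega X_i\big).$$

Each factor in the product has modulus $|\cos\pi(a/q-\omega)|$ for some integer $a$. This is at most $\cos\pi\omega$, because $\omega\le1/(2q)$. Summing over $s$ gives
$$\tfrac12\le q^d\cos^n(\pi\omega)\le q^de^{-\pi^2\omega^2n/2},$$
and the bound follows since $\pi^2>8$. ∎

**Theorem 5.2.** *Suppose a one-round $(q,d)$-protocol sums $n$ vectors in $\{0,1\}^\ell$, with expected squared Euclidean error at most $\ell r^2$ on every input. Then*
$$d\log q\ge\ell\Big(\frac n{8(q+4r)^2}-\log(n+1)\Big).$$

*Proof.* Take uniform inputs and fix the randomness by averaging. Extend each encoder to $\tilde f_i(x)=(f_i(x),x)\in G\times\mathbb Z^\ell$, and define $\tilde S_U$ and $\tilde I_m$ as before. As in (2),
$$\sum_m\tilde I_m\le d\log q+\ell\log(n+1).$$

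Let $K\le q+4r$ be the least positive multiple of $q$ with $K\ge4r$, and let $0\le m\le(n-1)/K$. Take any party $i$ and disjoint $m$-sets $U_1,\dots,U_K$ avoiding $i$. Put $Y_j=\tilde f_i(X_i)+\tilde S_{U_j}$. Add up the $Y_j$ and the contributions of all unused parties, which are independent of $X_i$ and the $Y_j$. Since $Kf_i(X_i)=0$, the result is
$$\Big(\sum_{l\ne i}f_l(X_l),\ \ KX_i+\sum_{l\ne i}X_l\Big).$$

Choose $x^*$ such that the expected squared error given $X_i=x^*$ is at most $\ell r^2$. Add $f_i(x^*)$ to the first component, run the analyzer and subtract $x^*$. This estimates $\sum_{l\ne i}X_l$ with that error. The second component then yields an estimate of $X_i$ with expected squared error at most $\ell r^2/K^2\le\ell/16$. After rounding, the expected fraction of wrong bits is at most $1/4$.

By conditional independence of the $Y_j$, data processing, and Fano's inequality in each coordinate,
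$$\sum_jI(X_i;Y_j)\ge I(X_i;Y_1,\dots,Y_K)\ge\ell\,(\log2-H(\tfrac14))\ge\ell/8.$$
Averaging over the choices gives $\tilde I_m\ge\ell/(8K)$. This holds for at least $n/K$ values of $m$, and the theorem follows. ∎
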